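# An algorithm for the complete deflation of zero and infinite eigenvalues with a square root backward error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial eigensolvers try to remove zero and infinite eigenvalues before calling the QZ algorithm. The staircase reductions used for this purpose can overlook eigenvalues that a tiny perturbation would make exactly zero or infinite. Suppose that some perturbation of relative size $\epsilon$ gives an $n\times n$ matrix polynomial of grade $d$ at least $k_0$ zero and $k_\infty$ infinite eigenvalues, counted algebraically. We give a randomized polynomial time algorithm that, with probability at least $3/4$, constructs a complex perturbation of size $K\sqrt\epsilon$ with the same property. For pencils, the size is measured column-wise in each coefficient, against any positive weights that dominate the column norms. For higher grade, it is measured coefficient-wise against log-concave weights. The factor $K$ is polynomial in $nd$, in $\log(1/\epsilon)$ and in the logarithm of the spread of the weights. Nothing is assumed about the Jordan structure, singular value gaps or the distance to singularity. The exponent $1/2$ is optimal unless $\mathrm{NP}=\mathrm{RP}$. The polynomial bounds are large, and practical efficiency is not claimed.

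## 1 Introduction and preliminaries

We consider the deflation of zero and infinite eigenvalues in the problem

$$P(\lambda)x\equiv(A_0+\lambda A_1+\dots+\lambda^dA_d)x=0,\qquad A_k\in\mathbb C^{n\times n}. \tag{1}$$

A regular $P$ has at least $k_0$ zero and $k_\infty$ infinite eigenvalues if and only if

$$\det P\in\mathcal S=\operatorname{span}\{\lambda^{k_0},\dots,\lambda^{nd-k_\infty}\}. \tag{2}$$

The quadratic solvers [4, 9] and the quartic solver of Drmač and Šain Glibić [5] remove such eigenvalues by rank revealing steps, derived from Van Dooren's staircase algorithm [17]. The analysis in [5] shows that the eigenvalues removed in the first two steps belong, in a mixed sense, to a column-wise nearby polynomial.

This leaves the converse question. In the `mirror` example of [5], different solvers report two, eight and nine zero eigenvalues, all with residuals at roundoff level. Drmač and Šain Glibić ask what an algorithm can guarantee about the infinite eigenvalues of the polynomials near the given one, and they set the goal of removing as many as possible. We study this goal in the following form: *if some nearby polynomial satisfies (2), find one.*

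### 1.1 Backward errors and graded matrices

Given positive weights $w_{kj}\ge\|A_k(:,j)\|_2$, put

$$\|\Delta P\|_w=\max_{k,j}\frac{\|\Delta A_k(:,j)\|_2}{w_{kj}},\qquad \chi=\frac{\max w_{kj}}{\min w_{kj}},$$

$$\operatorname{dist}_w(P)=\min\{\|\Delta P\|_w:\det(P+\Delta P)\in\mathcal S\}.$$

The minimum is over complex perturbations, and $P+\Delta P$ may be singular. We call the weights *admissible* in either of two cases.

- **(W1)** $d=1$, with no further restriction.
- **(W2)** $w_{kj}=\alpha_k\beta_j$, where $\alpha_k^2\ge\alpha_{k-1}\alpha_{k+1}$ for $0<k<d$.

Case (W1) contains the column-wise measure of [4, 5] for pencils. A zero column needs a positive weight, which may be arbitrarily small because $\chi$ enters the bounds only through $\log\chi$. Case (W2) contains the norm-wise measure, with any parameter scaling and column scaling. It also contains the choice of $\alpha_k$ as the log-concave envelope of the norms $\|A_k\|_2$, which is the matrix version of the measure of Tisseur and Van Barel [16].

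### 1.2 What is known about nearby polynomials

Edelman and Ma [6] explain geometrically why a staircase algorithm can miss a nearby structure. Singular value characterizations of related distances begin with Malyshev [14]. They were extended to specified eigenvalues of pencils by Kressner, Mengi, Nakić and Truhar [13], and to polynomials by Karow and Mengi [11]. These extensions require nonconvex optimization, and they yield a perturbation only under multiplicity and linear independence assumptions. Methods that optimize over Schur vectors are surveyed by Noferini and Poloni [15].

We know of no published polynomial time method that constructs a deflating perturbation of size $K\operatorname{dist}_w(P)^c$ with $c>0$ independent of the multiplicities, even for unit weights.

## 2 A new approach to deflation

### 2.1 Why rank decisions are not enough

**Example.** Let $j\ge2$ and $0<\rho<1$. Define $A$ of order $2j$ by

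$$Ae_1=0,\quad Ae_i=e_{i-1}\ (2\le i\le j),\quad Ae_{j+1}=e_j+\rho e_{2j},\quad Ae_i=\rho e_{i-1}\ (i\ge j+2).$$

If the first column is replaced by $-\rho^je_j-\rho^{j+1}e_{2j}$, the characteristic polynomial becomes $(\lambda^j+\rho^j)(\lambda^j-\rho^j)+\rho^{2j}=\lambda^{2j}$.

Now run the staircase reduction with right null spaces. In each of the first $j$ steps the current matrix has orthogonal columns, one zero and the others of norm at least $\rho$. What remains is $\rho$ times a permutation matrix. So the reduction either stops with half of the zero eigenvalues or discards a singular value of size at least $\rho$. For $j=8$ and $\rho=10^{-2}$, a perturbation of size about $10^{-16}$ would have sufficed.

### 2.2 The main results

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following properties. The input consists of $P$ with entries in $\mathbb Q(\mathrm i)$, admissible rational weights, a rational $\epsilon\in(0,1)$, and integers $k_0,k_\infty\ge0$ with $k_0+k_\infty\le nd$. In time polynomial in the bit size of the input, the algorithm returns a regular $\widehat P$ of grade $d$ over $\mathbb Q(\mathrm i)$ with at least $k_0$ zero and $k_\infty$ infinite eigenvalues. If $\operatorname{dist}_w(P)\le\epsilon$, then with probability at least $3/4$*

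$$\|\widehat P-P\|_w\le C\big(nd+\log(\chi/\epsilon)\big)^C\sqrt\epsilon. \tag{3}$$

The output is exact, so its zero and infinite eigenvalues can be removed without any threshold. The multiplicities need not be known in advance. One can repeat the algorithm for every pair $(k_0,k_\infty)$ and keep the outputs that satisfy (3). With high probability, this deflates at least as many eigenvalues as any polynomial in the $\epsilon$-neighborhood allows.

**Theorem 2.** *Fix $C,\vartheta>0$. It is NP-hard to distinguish*

$$\operatorname{dist}_w(P)\le\epsilon\qquad\text{from}\qquad \operatorname{dist}_w(P)>C\big(n+\log(1/\epsilon)\big)^C\epsilon^{1/2+\vartheta},$$

*already for $d=1$, unit weights and $k_\infty=0$. Hence the exponent in (3) cannot be increased unless $\mathrm{NP}=\mathrm{RP}$.*

The algorithm makes no rank decisions. It chooses the determinant of the output by linear least squares, and then realizes that determinant by solving a bilinear system. The main work is to find a small solution of this system in polynomial time, although the system may be exponentially ill-conditioned.

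Several ingredients have precedents. Gaussian regularization is used as in [1]. The square root was suggested by the lifting theorem of Sarnak and of Kamber and Varjú [10] for $SL_n(\mathbb Z/q\mathbb Z)$, and Proposition 4 resembles the factorization lemmas for dual algebras [2]. The scaling symmetry used in its proof is that of the Gelfand–Zeitlin flows [12]. Lemma 3 is in the spirit of Brody's rescaling argument [3]. The construction in §6 embeds an output feedback problem, and exact pole placement by output feedback was shown NP-hard by Fu [8].

### 2.3 Outline of the paper

The algorithm is described in §3, except for the bilinear solver, which is in §4. The backward error analysis in §5 completes the proof of Theorem 1. Theorem 2 is proved in §6.

The letter $K$ denotes a quantity of the form $C\ell^C$, with an absolute constant $C$ that may change between occurrences. Here $\ell=nd+\log(\chi/\epsilon)$, except in §4, where each statement has its own $\ell$. Unmarked norms are Euclidean or spectral, and $\circ$ is the entrywise product. A *Gaussian* array has independent standard complex normal entries.

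## 3 The algorithm

In §3.1–§3.3 we take $d=1$ and scale so that $\max w_{kj}=1$. Let $W_k=\operatorname{diag}(w_{k1},\dots,w_{kn})$.

### 3.1 Regularization

Draw independent Gaussian matrices $G_0,G_1$, a Gaussian column $b$, and Gaussian rows $c_0,c_1$. With $\varsigma=2n^2\epsilon$, set

$$L=P+\varsigma(G_0W_0+\lambda G_1W_1),\qquad c=c_0W_0+\lambda c_1W_1,\qquad q=c\,\operatorname{adj}(L)\,b.$$

We show in §5 that $q$ almost surely has $n$ distinct nonzero roots $z_1,\dots,z_n$. Every polynomial $h$ of degree at most $n$ then has an expansion

$$\frac{h(\lambda)}{q(\lambda)}=r_0(h)+\sum_{j=1}^nr_j(h)\frac{z_j}{z_j-\lambda}.$$

Write $r(h)=(r_j(h))_{j=1}^n$ and $\|h\|_q^2=|r_0(h)|^2+\|r(h)\|^2$.

### 3.2 Choosing the determinant

Solve the linear least squares problem

$$\|p-\det L\|_q\longrightarrow\min,\qquad p\in\mathcal S. \tag{4}$$

### 3.3 Realizing the determinant

Put $T=(b,e_2,\dots,e_n)^{-1}$. Separate the first row $x=x_0+\lambda x_1$ of $TL$, and replace it by $c$:

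$$TL=\begin{pmatrix}x\\L'\end{pmatrix},\qquad Z=Z_0+\lambda Z_1=\begin{pmatrix}c\\L'\end{pmatrix}.$$

Then $\det T=1/b_1$ and $\det Z=q/b_1$. For $u\in\mathbb C^n$, $v=\binom{v_1}{v'}\in\mathbb C^n$ with $|v_1|\le1/2$, and $\beta\in\mathbb C$, define

$$\widehat L=T^{-1}\begin{pmatrix}(1+v_1)(x+u^TZ_0+\beta c)\\ L'-v'c/(1+v_1)\end{pmatrix}. \tag{5}$$

Every change in (5) is a left multiple of $L$, of $c$, or of their constant coefficients. This is why the errors will be column-wise small. Cramer's rule gives

$$\det\widehat L/q=(x+u^TZ_0+\beta c)\,Z^{-1}(e_1+v).$$

Diagonalize $-Z_0Z_1^{-1}=X\operatorname{diag}(z_j)X^{-1}$, where $X$ has unit columns. With $R(\lambda)=\operatorname{diag}(z_j/(z_j-\lambda))$ we have

$$Z_0Z^{-1}=XRX^{-1},\qquad cZ^{-1}=e_1^T,\qquad xZ^{-1}=x_1Z_1^{-1}+\xi_0^TRX^{-1},$$

where $(\xi_0)_j=-x(z_j)Z_1^{-1}Xe_j/z_j$. Let $\eta_0=X^{-1}e_1$. Then $\xi_0\circ\eta_0=r(\det L)$, and $\det\widehat L=p$ is equivalent to

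$$(\xi_0+X^Tu)\circ(\eta_0+X^{-1}v)=r(p), \tag{6}$$

$$(1+v_1)\beta=r_0(p-\det L)-x_1Z_1^{-1}v. \tag{7}$$

We solve (6) by the method of §4 and obtain $\beta$ from (7).

### 3.4 Polynomials of higher grade

In case (W2), scale the columns so that all $\beta_j=1$. Use the companion pencil $\binom MH$ of order $nd$, where

$$M=(A_0,\dots,A_{d-2},A_{d-1}+\lambda A_d),\qquad (HV)_k=\alpha_k(\lambda V_k-V_{k+1}),\quad 1\le k<d. \tag{8}$$

Its determinant is a fixed nonzero multiple of $\det P$. In block column $k$, give the constant coefficient the weight $2\alpha_{k-1}$ and the coefficient of $\lambda$ the weight $2\alpha_k$. These weights dominate the column norms, and a perturbation of $P$ induces a perturbation of the pencil of no larger weighted size. We apply §3.1–§3.3 to this pencil and return to a polynomial by Proposition 7.

## 4 Solving the bilinear system

We move along the solution set of a relaxation of (6), increasing a weighted volume of the Jacobian. The following lemma supplies each increase.

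### 4.1 Ascent along a curve

Let $\ell\ge n+2$. Let $\Phi:\mathbb C\times\mathbb C^n\to\mathbb C^n$ and $\omega:\mathbb C\times\mathbb C^n\to\mathbb C$ be polynomial maps, given by arithmetic formulas of length at most $\ell$ and bounded by $e^\ell$ on the unit ball. Write $y=(t,\nu)$ and

$$\tau(y)=\omega\cdot\big(\det\Phi_\nu,\ -\operatorname{adj}(\Phi_\nu)\Phi_t\big).$$

This field is tangent to the level curves of $\Phi$. Up to sign, its entries are $\omega$ times the maximal minors of $\Phi'$.

**Lemma 3.** *Suppose $\Phi(0)=0$ and $\tau(0)=e_1$. There is $K_0=\ell^{O(1)}$ such that, for $0<\delta\le1/(4K_0)$, at least one of the following holds.*

*(a) There is a holomorphic curve $y(t)=(t,\nu(t))$, $|t|\le\delta$, in the unit ball, with $y(0)=0$, $\Phi(y(t))=0$ and $\tau(y(t))\ne0$.*

*(b) For any $Q\ge1$, a randomized procedure with $(\ell Q)^{O(1)}$ expected operations finds $y$ with*

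$$\|y\|\le K_0\delta,\qquad\|\Phi(y)\|\le e^{-Q},\qquad\|\tau(y)\|\ge1+1/K_0.$$

*Proof.* Let $\mathcal R=\{y:\|y\|\le\frac12,\ \|\tau(y)-e_1\|\le\frac12\}$. On $\mathcal R$ we have $|\det\Phi_\nu|\ge e^{-\ell}/2$, so Cauchy's estimates give $\|\Phi_\nu^{-1}\|\le e^K$. By the contraction proof of the implicit function theorem, there is an integer $\ell_1=\ell^{O(1)}$, $\ell_1\ge10$, with the following property.

> **(IF)** Let $y=(t,\nu)\in\mathcal R$, and let $|t'-t|$ and $\|\phi-\Phi(y)\|$ be at most $e^{-2\ell_1}$. Then $\Phi(t',\nu')=\phi$ has exactly one solution with $\|\nu'-\nu\|<e^{-\ell_1}$. It depends holomorphically on $(t',\phi)$, and $\|\tau(t',\nu')-\tau(y)\|\le1/100$.

We may also assume $\|\Phi\|,\|\tau\|\le e^{\ell_1}/4$ for $\|y\|\le1/2$.

Let $\tau^{(k)}(y)$ be the $k$th derivative of $\tau$ with respect to $t$ along the level curve through $y$. With $m=5\ell_1$ and $a=e^{-40}$, define

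$$\gamma(y)=\max_{1\le k\le m}\big(\|\tau^{(k)}(y)\|/a\big)^{1/k}.$$

By (IF) and Cauchy's estimates, $\gamma\le e^{\ell_2}$ on $\mathcal R$ for some $1\le\ell_2=\ell^{O(1)}$.

*Step 1: the first $m$ derivatives certify a disc.* Suppose $\|y\|\le1/4$, $\|\tau(y)-e_1\|\le1/4$ and $\Gamma\ge\max(\gamma(y),10^3)$. We claim that the level curve through $y$ is a graph over $|t'-t|\le16/\Gamma$ and stays in $\mathcal R$.

Let $S(s)$ be the Taylor polynomial of degree $m$ of $\tau$ along the curve, where $s=t'-t$. For $|s|\le32/\Gamma$ we have $\|S(s)-\tau(y)\|\le ae^{32}<1/100$. Hence

$$\tilde y(s)=y+\int_0^sS/S_1$$

is holomorphic there, with $\|\tilde y\|<1/3$. Here $S_1$ is the first entry of $S$.

The functions $\Phi(\tilde y(s))-\Phi(y)$ and $\tau(\tilde y(s))-S(s)$ are bounded by $e^{\ell_1}$ and vanish to order $m+1$ at zero. By the Schwarz lemma they are at most $2^{-m}e^{\ell_1}\le e^{-2\ell_1}$ for $|s|\le16/\Gamma$. Thus $\tilde y(s)\in\mathcal R$, and (IF) corrects $\tilde y(s)$ to a point of the level curve. By uniqueness the corrected curve is holomorphic. Its points have norm at most $0.4$ and satisfy $\|\tau-e_1\|\le0.3$. This proves the claim.

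If $\gamma(0)\le1/\delta$, the claim with $\Gamma=1/\delta$ gives (a). Assume from now on that $\gamma(0)>1/\delta$.

*Step 2: a potential increases on average.* Put

$$\Psi=2\operatorname{Re}\tau_1+\tfrac12\|\tau-e_1\|^2+\tfrac1{200}\gamma^{1/\ell_2}.$$

Along a level curve, $\log\gamma$ and all three terms of $\Psi$ are subharmonic. Let $y$ be as in Step 1, with $\Gamma=\gamma(y)\ge10^3$. We show that the mean of $\Psi$ over the circle $|s|=4/\Gamma$ is at least $\Psi(y)+g$, where $g=1/K$ does not depend on $y$.

Let $k$ attain the maximum in $\gamma(y)$. If $k=1$, Parseval's identity shows that the second term of $\Psi$ gains at least $8a^2$.

If $k\ge2$, regard $f=\tau^{(k-1)}/(a\Gamma^{k-1})$ as a function of $\zeta=\Gamma s/4$. Then $\|f'(0)\|=4$, and Cauchy's estimates give $\|f\|\le2\,m!/a$ for $|\zeta|\le2$. On the unit circle, $f$ is therefore within $1/10$ of its Taylor polynomial of some degree $D=\ell^{O(1)}$. That polynomial has maximum norm at least $4$. By Bernstein's inequality, $\|f\|\ge2$ on an arc of length $2/(3D)$, and there $\gamma\ge2^{1/m}\Gamma$.

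Now apply $e^x\ge1+x+\frac12\max(x,0)^2$ to $x=\ell_2^{-1}\log(\gamma/\Gamma)$, whose mean is nonnegative. It follows that the third term of $\Psi$ gains at least $1/K$.

*Step 3: the ascent.* Start at $y=0$. Repeatedly sample a uniform point of the circle of Step 2, and move to it if $\Psi$ increases by at least $g/4$. Stop when $\|\tau\|^2>1+\kappa$, where $\kappa=10^{-3}/\ell_2$.

Since $\Psi=1+\|\tau\|^2-\frac12\|\tau-e_1\|^2+\gamma^{1/\ell_2}/200$, each iterate before the last satisfies

$$\tfrac12\|\tau-e_1\|^2+\tfrac1{200}\big(\gamma(0)^{1/\ell_2}-\gamma^{1/\ell_2}\big)\le\kappa.$$

Because $\gamma^{1/\ell_2}\le e$, this gives $\|\tau-e_1\|<1/4$. Because $1-2^{-1/\ell_2}\ge1/(2\ell_2)$, it also gives $\gamma\ge\gamma(0)/2$. So each move has length at most $8/\gamma\le16\delta$.

We have $\Psi(0)\ge2$ and $\Psi\le4$ on $\mathcal R$. Hence there are at most $8/g$ moves, and a sample gains at least $g/2$ with probability at least $g/4$. For a sufficiently large $K_0$, all iterates satisfy $\|y\|\le K_0\delta\le1/4$ and $\gamma\ge10^3$, so Steps 1 and 2 apply throughout.

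Finally, sampled points are evaluated from the Taylor series of the curve, which converges with ratio $1/4$ on the circle. Nearby points of $\mathcal R$ satisfy $|\Psi(y)-\Psi(y')|\le(e^K\|y-y'\|)^{1/K}$. So $(\ell Q)^{O(1)}$ terms and bits keep the error in $\Psi$ below $g/100$ and the total drift of $\Phi$ below $e^{-Q}$. The drift does no harm, because Steps 1 and 2 hold on every level curve. This proves (b). ∎

### 4.2 Finding a small solution

**Proposition 4.** *Let $\ell\ge n+2$, and let $\|X\|,\|X^{-1}\|,\|\xi_0\|,\|\eta_0\|\le e^\ell$. Suppose $\|r'-\xi_0\circ\eta_0\|\le\varepsilon$, where $\varepsilon\ge e^{-\ell}$. Then $\ell^{O(1)}$ expected operations suffice to find $u,v$ with*

$$(\xi_0+X^Tu)\circ(\eta_0+X^{-1}v)=r',\qquad\|u\|,\|v\|\le K\sqrt\varepsilon.$$

The condition number of $X$ enters only through its logarithm.

*Proof.* We may assume that $\ell$ is an integer larger than a suitable absolute constant. Multiplying $\xi_0,\eta_0,u,v$ by a number in $(0,1]$, and $r'$ by its square, we may also assume $\varepsilon=e^{-\ell}$. Write $\xi=\xi_0+X^Tu$, $\eta=\eta_0+X^{-1}v$ and $r=\xi\circ\eta$.

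We need one elementary correction.

> **(E)** If $\|r-r''\|_\infty\le\theta^2$, a change of $(u,v)$ of norm at most $e^{2\ell}\theta$ achieves $r=r''$.

Indeed, if one of $\xi_j,\eta_j$ has modulus at least $\theta$, adjust the other. Otherwise set $\xi_j=\theta$ and $\eta_j=r''_j/\theta$. No coordinate of $\xi$ or $\eta$ changes by more than $3\theta$.

*The relaxation.* By (E) with $\theta=e^{-3\ell}$, a move of norm at most $\varepsilon$ makes all $|r_j|\ge e^{-6\ell}/2$. Let $\Delta=r'-r$ at this starting point, so that $\|\Delta\|\le2\varepsilon$. Add a variable $\zeta$, put $\mu=e^{7\ell}\zeta$, and define on $\mathbb C^{2n+1}$

$$\Phi=\mu(r-r')+\Delta,\qquad\omega=\mu^{48\ell^2}\prod_j\xi_j\eta_j,\qquad\mathcal V=|\omega|\det(\Phi'\Phi'^*)^{1/2}.$$

We start on $\{\Phi=0\}$ with $\mu=1$. It suffices to reach a point of $\{\Phi=0\}$ with $|\mu|\ge e^{6\ell}$, because (E) then finishes with a move of norm at most $\varepsilon$.

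The Jacobian $J$ of $r$ with respect to $(u,v)$ satisfies

$$\|J^Tg\|^2=\|X(\eta\circ g)\|^2+\|X^{-T}(\xi\circ g)\|^2. \tag{9}$$

Hence $\sigma_{\min}(J)\ge e^{-4\ell}$ and $\mathcal V\ge e^{-11\ell^2}$ at the start. On the ball of radius $2$ we have $\mathcal V\le|\mu|^{48\ell^2}e^{13\ell^2}$. Thus, as long as $\mathcal V$ is at least its starting value, $|\mu|\ge1/2$ and each of

$$\mu,\eta_1,\dots,\eta_n \tag{10}$$

has modulus between $e^{-K}$ and $e^K$.

*One of the functions (10) varies rapidly.* Consider such a point $y_*$, with $\Phi(y_*)=0$, $\|y_*\|\le1$ and $|\mu|\le e^{6\ell}$. Let $\mathcal T=\ker\Phi'(y_*)$. Let $\Theta$ be the largest norm of the functionals $d\log f$ on $\mathcal T$, for $f$ in (10). We claim that

$$\Theta\ge(5n\varepsilon)^{-1/2}. \tag{11}$$

For every $g\in\mathbb C^n$, the vector

$$\big(-X^{-T}(\xi\circ g),\ X(\eta\circ g),\ 0\big)$$

belongs to $\mathcal T$, and along it $d\log\eta_j=g_j$. By (9), its norm is exactly $\|J^Tg\|$. Therefore $\sigma_{\min}(J)\ge1/(\sqrt n\,\Theta)$.

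The vector $(J^\dagger\Delta/\mu,\ \zeta)$ also belongs to $\mathcal T$, and along it $d\log\mu=1$. Its norm is at most $4\varepsilon\sqrt n\,\Theta+\varepsilon$. Hence $1\le\Theta\varepsilon(4\sqrt n\,\Theta+1)$, which implies (11).

*One phase.* Choose $f$ in (10) and a unit vector $\mathbf t\in\mathcal T$ that attain $\Theta$. Restrict $\Phi$ and $\omega$ to the affine space $y_*+\mathbb C\mathbf t+\mathcal T^\perp$, in orthonormal coordinates $(t,\nu)$. Divide $\omega$ by a constant of modulus $\mathcal V(y_*)$ so that $\tau(0)=e_1$. Lemma 3 applies, with $\ell^{O(1)}$ in place of $\ell$, and the Cauchy–Binet formula gives $\|\tau\|\le\mathcal V/\mathcal V(y_*)$.

Under alternative (a), $f$ has no zero on the disc $|t|\le\delta$, because $f$ divides $\omega$. It also satisfies $|f|\le e^{K_1}|f(y_*)|$ for some $K_1=\ell^{O(1)}$. Carathéodory's inequality for $\log f$ then gives $\Theta\le2K_1/\delta$. For $\delta=3K_1\sqrt{5n\varepsilon}$ this contradicts (11). This value of $\delta$ is allowed in Lemma 3, since $\varepsilon=e^{-\ell}$ and $\ell$ is large.

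So alternative (b) holds. Take $Q=\ell^{O(1)}$ large enough, and use (E) with $r''=r'-\Delta/\mu$ to return exactly to $\{\Phi=0\}$. The phase moves the point by at most $K\sqrt\varepsilon$ and multiplies $\mathcal V$ by at least $1+1/K$.

Since $\mathcal V\le e^K$, there are at most $K$ phases before $|\mu|\ge e^{6\ell}$. The total displacement is at most $K\sqrt\varepsilon$, so all phases start in the unit ball, as required. ∎

**Remark (bit complexity).** For rational data the procedure runs in expected polynomial time. Each iterate is rounded to polynomially many bits, as Step 3 of Lemma 3 permits, and (E) is a rational operation. So bit lengths do not accumulate. The derivatives, bases and potentials at an iterate are obtained by linear algebra, truncated power series and radicals, and can be evaluated to polynomially many bits in polynomial time. Thresholds may be replaced by nearby rationals, since every test has slack.

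## 5 Backward error analysis

We first show that the minimum in (4) is small. Note that the unknown nearby polynomial may be derogatory or singular.

**Lemma 5.** *Let $N,E\in\mathbb C^{n\times n}$ with $\|E\|_F\le\varsigma/n$, and let $B=N-E+\varsigma G$ with $G$ Gaussian. For $\Lambda\ge1$,*

$$\mathbb E\left[\frac{|\det N-\det B|^2}{\|\operatorname{adj}B\|^2}\,\mathbf 1_{\|G\|\le\Lambda}\right]\le C(n\Lambda\varsigma)^2.$$

*Proof.* Put $F=\operatorname{adj}B$, $\varsigma_1^2=(1+n^{-2})\varsigma^2$ and $D=|\det B|^2+\varsigma_1^2\|F\|_F^2$. We first prove

$$\mathbb E\big[|\det N|^2/D\big]\le e^2. \tag{12}$$

The density of $B$ is at most $(1+n^{-2})^{n^2}\exp(n^2\|E\|_F^2/\varsigma^2)\le e^2$ times the density of $N+\varsigma_1G$. So it suffices to prove the bound $1$ for $B=N+\varsigma_1G$, with $N$ nonsingular.

Let $Y=(B,\varsigma_1g)$, with an independent Gaussian column $g$. Then $\det YY^*=|\det B|^2+\varsigma_1^2\|Fg\|^2$, whose mean over $g$ is $D$. As a function of one row, $1/\det YY^*$ is a constant times the inverse squared norm of the projection of that row onto a copy of $\mathbb C^2$. This is the Newton kernel of $\mathbb R^4$, which is superharmonic. Removing the noise one row at a time gives $\mathbb E[1/\det YY^*]\le|\det N|^{-2}$. Jensen's inequality in $g$ now gives (12).

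If $\|G\|\le\Lambda$, then $\|N-B\|\le\theta:=2\Lambda\varsigma$. Recall that $|\det B|=\sigma_{\min}(B)\|F\|$. If $\sigma_{\min}(B)\ge n\theta$, then

$$|\det N-\det B|\le|\det B|\big((1+\theta/\sigma_{\min}(B))^n-1\big)\le2n\theta\|F\|.$$

Otherwise $D\le2(n\theta)^2\|F\|^2$, and the quotient in the lemma is at most $4(n\theta)^2(1+|\det N|^2/D)$. Now use (12). ∎

**Proposition 6.** *In the setting of §3.1–§3.3, suppose that $\|\Delta P\|_w\le\epsilon$, and let $p_*=\det(P+\Delta P)$. With probability at least $0.9$, all of the following hold.*

*(i) The norms of $G_0,G_1,c_0,c_1,T,T^{-1}$ and $x_1Z_1^{-1}$ are at most $K$.*

*(ii) The numbers $|\det Z_1|$, $|z_j|$ and $|z_i-z_j|$, $i\ne j$, lie in $[e^{-K},e^K]$. The norms of $X,X^{-1},\xi_0,\eta_0$ are at most $e^K$.*

*(iii) $\|p_*-\det L\|_q\le K\epsilon$.*

*Proof.* (i) Write $L=L_0+\lambda L_1$, $B_\infty=L_1W_1^{-1}$ and $F_\infty=\operatorname{adj}B_\infty$. Use Markov's inequality and the bound $\Pr(|g|<t)\le t^2$ for a Gaussian scalar $g$. Outside an event of probability $0.06$,

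$$\|(G_0,G_1)\|_F\le15n,\quad\|b\|,\|(c_0,c_1)\|\le15\sqrt n,\quad|b_1|\ge\tfrac1{10},\quad|c_1F_\infty b|\ge\tfrac1{100}\|F_\infty\|.$$

By Cramer's rule, the entries of $x_1Z_1^{-1}$ are $\det B_\infty/(c_1F_\infty b)$ and $-c_1F_\infty e_i/(c_1F_\infty b)$ for $i\ge2$. Since $|\det B_\infty|\le\|B_\infty\|\|F_\infty\|$, this proves (i).

(ii) Let $q=\sum q_i\lambda^i$ and $f=q_0q_n\operatorname{disc}(q)$. This is an integer polynomial of degree $O(n^2)$ in the coefficients of $L,b,c$. It is not identically zero, because $Z$ is an arbitrary pencil when $b=e_1$.

These coefficients are independent complex normal variables $y$ with standard deviations at least $\epsilon/\chi$. By subharmonicity, $\mathbb E\log|y-a|\ge\log(\epsilon/\chi)-1$ for every $a\in\mathbb C$. Factor $f$ in one variable, pass to its leading coefficient, and repeat. This gives $\mathbb E\log|f|\ge-K$. Also $\mathbb E\log^+|f|\le K$. Hence $|f|\ge e^{-K}$ with probability at least $0.99$.

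On the event in (i), the coefficients of $q$ are at most $e^K$. So each of the three factors of $f$ has modulus at least $e^{-K}$, which gives the bounds on $\det Z_1$, the roots and their gaps. The $j$th row of $X^{-1}$ has the same norm as the spectral projector $\prod_{i\ne j}(-Z_0Z_1^{-1}-z_iI)/(z_j-z_i)$. The remaining bounds follow.

(iii) Let $h=p_*-\det L$. Fix $\lambda$, and divide column $j$ of $L$, $P+\Delta P$ and $c$ by $(w_{0j}^2+|\lambda|^2w_{1j}^2)^{1/2}$. This leaves $h/q$ unchanged and makes $c$ Gaussian. It also puts $L$ and $P+\Delta P$ in the roles of $B$ and $N$ in Lemma 5, with $\|E\|_F\le\sqrt{2n}\,\epsilon\le\varsigma/n$ and $\|G\|\le\|(G_0,G_1)\|_F$. The same holds at $\lambda=\infty$.

Let $K_2\ge2$ be the value of $K$ in (ii), and put $s=2-1/K_2$. A Gaussian scalar satisfies $\mathbb E|g|^{-s}=\Gamma(1-s/2)\le2K_2$. Hence $\mathbb E|cFb|^{-s}\le4K_2^2\|F\|^{-s}$ for Gaussian $b,c$ and fixed $F$. By Lemma 5 and Jensen's inequality,

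$$\mathbb E\big[|h(\lambda)/q(\lambda)|^s\,\mathbf 1_{\|(G_0,G_1)\|_F\le15n}\big]\le K\epsilon^s$$

uniformly in $\lambda$. Outside a further event of probability $0.01$, therefore,

$$|r_0(h)|^s+\int_{|\log|\lambda||\le K_2+1}\Big|\frac hq\Big|^s\frac{dA(\lambda)}{|\lambda|^2}\le K\epsilon^s, \tag{13}$$

where $dA$ is area measure.

Put $\varrho=e^{-2K_2}/2$. On the disc $|\lambda-z_j|\le\varrho|z_j|$, the function $(1-\lambda/z_j)h/q$ is holomorphic, and its value at the center is $r_j(h)$. By subharmonicity, this disc contributes at least

$$\tfrac14\cdot2\pi K_2\,\varrho^{1/K_2}|r_j(h)|^s\ge e^{-3}|r_j(h)|^s$$

to (13). This proves (iii). ∎

The next proposition returns from the companion pencil to a polynomial. It is a weighted form of the argument in [7, 18].

**Proposition 7.** *Let $\binom{\widehat M}{\widehat H}$ be a perturbation of (8) of weighted size $\delta\le1/K$. Rational linear algebra gives $\widehat P$ of grade $d$ with $\|\widehat P-P\|_w\le K\delta$, whose determinant is a nonzero constant multiple of $\det\binom{\widehat M}{\widehat H}$.*

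*Proof.* Consider block columns $V=(V_k)_{k=1}^d$ with $V_k=\sum_{i=0}^{d-1}V_{k,i}\lambda^i$, and the norm

$$|||V|||=\max_{k,i}\frac{\|V_{k,i}\|}{\min(\alpha_i/\alpha_{k-1},\ \alpha_{i+1}/\alpha_k)}.$$

If a block row of a pencil has weighted size $\delta$, the $i$th coefficient of its product with $V$ has norm at most $K\delta\alpha_i|||V|||$. The block column $\Lambda=(\lambda^{k-1}I)_k$ satisfies $|||\Lambda|||=1$, $H\Lambda=0$ and $M\Lambda=P$.

We solve $HV=Y$, where $Y$ has grade $d$ and $\|Y_{k,i}\|\le\alpha_i$. With $V_{k,-1}=V_{k,d}=0$, the equations are

$$V_{k,i-1}-V_{k+1,i}=Y_{k,i}/\alpha_k.$$

They decouple along the diagonals $i-k=s$. Put $U_k=V_{k,k+s-1}$ and $\kappa_k=\alpha_{k+s}/\alpha_k$. The equations read $U_k-U_{k+1}=y_k$ with $\|y_k\|\le\kappa_k$, and the weight of $U_k$ is $\min(\kappa_{k-1},\kappa_k)$.

By log-concavity, $\kappa_k$ is nonincreasing if $s\ge0$ and nondecreasing if $s<0$. In the first case take $U_k=\sum_{l\ge k}y_l$, and in the second take $U_k=-\sum_{l<k}y_l$. Both choices respect the boundary conditions. This defines a linear right inverse of $H$ with $|||V|||\le d$.

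By a Neumann series, $V\mapsto\widehat HV$ is also onto, and there is $\widehat\Lambda=\Lambda+V$ with $\widehat H\widehat\Lambda=0$ and $|||V|||\le K\delta$. It is obtained from a linear system. Set $\widehat P=\widehat M\widehat\Lambda$. Then $\|\widehat P-P\|_w\le K\delta$.

For $\lambda\ne0$, choose $k$ so that $\max_i\alpha_i|\lambda|^i$ is attained at $i=k-1$ or $i=k$. Then $\|V_k(\lambda)\|\le K\delta|\lambda|^{k-1}$, so block $k$ of $\widehat\Lambda(\lambda)$ is invertible. At $\lambda=0$ the first block is invertible. By surjectivity, $\widehat H$ has a polynomial right inverse $R$. Thus $(\widehat\Lambda,R)$ is invertible at every $\lambda$, and so has constant determinant. Finally,

$$\begin{pmatrix}\widehat M\\\widehat H\end{pmatrix}(\widehat\Lambda,R)=\begin{pmatrix}\widehat P&*\\0&I\end{pmatrix}.\qquad∎$$

**Proof of Theorem 1.** Choose $0\le i_j\le d$ with $\sum_ji_j=k_0$. The polynomial $\operatorname{diag}(w_{i_jj}\lambda^{i_j})$ is regular, satisfies (2), and lies within distance $2$ of $P$. We return it if the right side of (3) is at least $2$. We also return it if the computation below exceeds a polynomial time limit or fails an exact check of the output determinant. So we may assume that all quantities $K\sqrt\epsilon$ below are small. By §3.4 and Proposition 7, we may also assume $d=1$.

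Condition on the event of Proposition 6, for a perturbation with $p_*\in\mathcal S$. By (ii), its conclusions persist when the random variables are rounded to polynomially many bits. So take $L,b,c$ rational. By (ii) again, the map $h\mapsto(r_0(h),r(h))$ and its inverse have norms at most $e^K$, and the roots $z_j$ can be approximated in polynomial time. Solving (4) approximately therefore gives a rational $p\in\mathcal S$ with $\|p-\det L\|_q\le K\epsilon$.

The numbers $|r_j(\lambda^{k_0})|$, $j\ge1$, lie in $[e^{-K},e^K]$. Add $it\lambda^{k_0}$ to $p$, where $t\ge e^{-K}$ is a sufficiently small rational and $i\in\{0,\dots,n\}$. For each $j$, at most one $i$ makes $|r_j(p)|<t|r_j(\lambda^{k_0})|/2$. So we can arrange that all $|r_j(p)|\ge e^{-K}$, while still $\|p-\det L\|_q\le K\epsilon$. In particular $p\ne0$.

Apply Proposition 4 to rational approximations of the data in (6). It gives $u,v$ of norm at most $K\sqrt\epsilon$. Because $|r_j(p)|\ge e^{-K}$, all entries of $\eta_0+X^{-1}v$ have modulus at least $e^{-K}$.

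Now fix $v$, rounded to a rational vector. The identity $\det\widehat L=p$ is a square linear system for $(u,\beta)$ with rational coefficients. By (6) and (7), its inverse has norm at most $e^K$. Solve it exactly. If polynomially many bits were used above, the exact $u$ still has norm at most $K\sqrt\epsilon$. Then (7) and (i) give $|\beta|\le K\sqrt\epsilon$.

By (5) and (i), $\|\widehat L-L\|_w\le K\sqrt\epsilon$ and $\|L-P\|_w\le K\epsilon$. So $\widehat P=\widehat L$ satisfies (3). By Markov's inequality, a suitable polynomial time limit adds at most $0.1$ to the failure probability. ∎

## 6 The square root cannot be improved

**Proof of Theorem 2.** We reduce from PARTITION: given positive integers $c_1,\dots,c_m$, $m\ge2$, decide whether $\sum\pm c_i=0$ for some choice of signs. In this proof, $\Gamma$ denotes various numbers of the form $2^{\text{poly}}$ in the size of this instance.

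Put $\mathcal A=\{0,2,3,\dots,m\}$ and $\pi(y)=\prod_i(1-c_i^2y^2)$. A solution exists exactly when

$$f(y)f(-y)=\pi(y)\quad\text{for some}\quad f(y)=\sum_{a\in\mathcal A}x_ay^a\ \text{ with }x_0=1. \tag{14}$$

*Encoding (14) as a multiple zero.* Let $V$ be a $2m\times2$ matrix with rows $v_a,v'_a$, $a\in\mathcal A$, the first two being $v_0,v'_0$. Put $N=2m+1$ and $D=3N^2$. Define a $2\times2m$ polynomial matrix $S(y)$ by

$$S(y)V=\begin{pmatrix}\sum_ay^a(v_a+y^{N^2}v'_a)+y^D\pi(y)v'_0\\[2pt]\sum_ay^{Na}(v_a+y^{N^2}v'_a)+y^D\sum_a(-y)^av'_a\end{pmatrix}.$$

Write $\wedge$ for the determinant of two rows, and $M_{ab}=v_a\wedge v'_b$. The nontrivial coefficients of $\det(S(y)V)$ of order below $D+N$ are

$$v_a\wedge v_b,\qquad M_{ab}-M_{ba},\qquad v'_a\wedge v'_b, \tag{15}$$

together with the coefficients of

$$\sum_{a,b}M_{ab}\,y^a(-y)^b-M_{00}\,\pi(y). \tag{16}$$

All of these are linear forms in the vector $\Omega$ of $2\times2$ minors of $V$.

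*The pencil.* Write $S(\lambda^3)=\sum_{i=0}^hS_i\lambda^i$, and let $\mathbf S$ be the block column of the $S_i$. Let $H(\lambda)$ be the $(h+1)\times h$ block bidiagonal pencil with $\lambda I_2$ on the diagonal and $-I_2$ below it. For a $(2m-2)\times2$ corner $Y$, put

$$L_Y=\begin{pmatrix}(Y\ \ I)&0\\\mathbf S&H(\lambda)\end{pmatrix},\qquad V=\begin{pmatrix}I_2\\-Y\end{pmatrix}.$$

Block elimination gives $\det L_Y=\pm\det(S(\lambda^3)V)$. Let $k_0=3(D+N)$.

Obtain $P$ from the pencil with $Y=0$ by multiplying its first $2m-2$ rows and its first two columns by a small $\theta>0$. Then divide by an integer at most $\Gamma$, independent of $\theta$, so that all columns have norm at most one. Take unit weights.

*If a partition exists,* take $v_a=x_a(1,0)$ and $v'_a=x_a(0,1)$, with $x$ from (14). Then (15) and (16) vanish. Inserting the corresponding corner shows that $\operatorname{dist}_w(P)\le\Gamma\theta^2$.

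*Conversely,* suppose $\operatorname{dist}_w(P)\le\gamma\theta$, where $\gamma$ is small. Undo the scaling. We obtain a pencil whose determinant is divisible by $\lambda^{k_0}$. Its corner is an arbitrary pencil $Y(\lambda)$, and its other entries have changed by at most $\Gamma\gamma$.

Expand its determinant in the minors of $Y(\lambda)$ of orders $0,1,2$. Up to sign, these are the entries of $\Omega(\lambda)$. So the determinant differs from $\pm\det(S(\lambda^3)V(\lambda))$ by at most $\Gamma\gamma\|\Omega\|$, in the Euclidean norm of coefficients. Since $\deg\Omega\le2$, the forms (15) and (16) are at most $\Gamma\gamma\|\Omega\|$ on each coefficient of $\Omega(\lambda)$.

Choose $|\lambda_*|=1$ with $\|\Omega(\lambda_*)\|\ge\|\Omega\|$, and rescale $V(\lambda_*)$ so that $\|\Omega(\lambda_*)\|=1$. Write $\approx$ for equality up to $\Gamma\gamma$. Then (15) and (16) are $\approx0$ at $\lambda_*$, and the Plücker relation gives

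$$M_{ab}M_{cd}-M_{ad}M_{cb}=(v_a\wedge v_c)(v'_b\wedge v'_d)\approx0.$$

Since $M\approx M^T$ and $\|M\|_F\approx1$, some diagonal entry satisfies $|M_{cc}|\ge1/(2m)$. With $x_a=M_{ac}/\sqrt{M_{cc}}$ we get $M\approx xx^T$. Thus $f=\sum x_ay^a$ satisfies $f(y)f(-y)\approx x_0^2\pi(y)$.

Multiplicativity of the Mahler measure gives $\|f(y)f(-y)\|\ge4^{-m}\|f\|^2$. Hence $|x_0|\ge1/\Gamma$, and we may normalize $x_0=1$. Write $f=\prod_{i=1}^m(1-\zeta_iy)$. Since $1\notin\mathcal A$, we have $\sum\zeta_i=0$. Moreover

$$\prod_i(t-\zeta_i^2)\approx\prod_i(t-c_i^2).$$

By Ostrowski's bound for the roots of monic polynomials, the $\zeta_i^2$ can be matched with the $c_i^2$ within $\Gamma\gamma^{1/m}$. For a suitable $\gamma=2^{-\text{poly}}$, independent of $\theta$, each $\zeta_i$ is then within $1/(2m)$ of $\pm c_i$. The integer $\sum\pm c_i$ has modulus below one, so a partition exists.

We have shown that $\operatorname{dist}_w(P)\le\epsilon:=\Gamma\theta^2$ if a partition exists, and $\operatorname{dist}_w(P)>\gamma\theta$ otherwise. A sufficiently small $\theta=2^{-\text{poly}}$ gives $\gamma\theta>C(n+\log(1/\epsilon))^C\epsilon^{1/2+\vartheta}$. An algorithm as in Theorem 1 with a larger exponent would thus decide PARTITION with one-sided error. ∎

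## 7 Concluding remarks

For admissible weights, as many zero and infinite eigenvalues as an $\epsilon$-neighborhood of the data allows can be deflated in randomized polynomial time, with backward error $K\sqrt\epsilon$. The exponent does not depend on the lengths of the Jordan chains, and it is optimal unless $\mathrm{NP}=\mathrm{RP}$.

The result has clear limits. It prescribes algebraic multiplicities and not the sizes of the Jordan blocks. The perturbation may be complex for real data. For $d>1$, the columns must share one log-concave weight profile, so the fully column-wise quartic case of [5] remains open. Finally, the algorithm uses multiple precision and has large polynomial factors, and we report no numerical experiments. Whether the same guarantee can be reached at a cost comparable to the QZ algorithm is open.
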